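# Delegation in Digraphs: Approximation and Hardness for Minimum Degree Minimum Cost Arborescences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the directed version of the minimum degree minimum spanning tree problem: among the minimum cost arborescences of an n-vertex digraph, find one whose maximum out-degree is smallest. Let Δ\* denote this degree. In undirected graphs the optimum can be approached to within one. We show that digraphs behave very differently, even when all costs are 1 or 2 and Δ\* ≥ √n. No constant factor is achievable in polynomial time unless P = NP. No factor o((log n/log log n)^{1/3}) is achievable in quasi-polynomial time unless NP has quasi-polynomial time algorithms.

We also give two algorithms, for arbitrary costs, that keep the cost exactly minimum. The first is a polynomial time O(log n)-approximation. The second is randomized, takes quasi-polynomial time, and has ratio O(√(log n) (log log n)³) when Δ\* ≥ log² n.

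## 1 Introduction

A minimum cost arborescence is a cheapest way to broadcast from a root in a directed network. There may be many such arborescences, and some of them load individual vertices far more than others.

An instance of the *minimum degree minimum cost arborescence* (MDMA) problem consists of a digraph G = (V, A) on n vertices, a root r from which every vertex is reachable, and non-negative arc costs. We write deg_T(v) for the out-degree of v in an arborescence T. We write Δ\* for the least maximum out-degree of a minimum cost arborescence. An approximation algorithm may exceed Δ\*, but it must return an arborescence of minimum cost.

The problem has an additive constant approximation if either the directions or the costs are removed. We ask what happens when both are present.

### 1.1 Previous Work

For unweighted undirected graphs, Fürer and Raghavachari [9] find a spanning tree of degree at most Δ\* + 1. Ravi and Singh [15] obtain an MST of degree at most Δ\* + k, where k is the number of distinct costs in an MST. They use the laminar structure of MSTs, divide each degree bound among its levels by linear programming, and work from the top level down. Goemans [10] and then Singh and Lau [17] removed the dependence on k, with additive errors 2 and 1.

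For digraphs without costs, Bansal, Khandekar and Nagarajan [3] achieve additive error 2. With costs, the published algorithms give up optimal cost.

- Lau, Naor, Salavatipour and Singh [13] lose a factor 2 in cost and about a factor 2 in degree.
- For degree bounds B_v and 0 < ε ≤ 1/2, the algorithm of [3] loses a factor 1/ε in cost and has degrees ⌈B_v/(1−ε)⌉ + 4. That paper also proves a matching integrality gap for the natural relaxation.
- Guo et al. [12] obtain polylogarithmic factors in both criteria for directed Steiner trees, in quasi-polynomial time.

Bernáth and Pap [4] study the family of all minimum cost arborescences for a different purpose. We know of no published nontrivial approximation ratio for the MDMA problem, and of no superconstant hardness result.

### 1.2 Our Work and Contributions

Our first result shows that the theorem of Ravi and Singh has no directed analogue for k = 2, not even with a multiplicative error. Logarithms are to base 2.

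**Theorem 1.** *Consider MDMA instances with costs in {1, 2} and Δ\* ≥ √n.*

1. *It is NP-hard to approximate them within any constant factor.*
2. *For some constant γ > 0, a quasi-polynomial time algorithm with ratio γ(log n/log log n)^{1/3} yields a quasi-polynomial time algorithm for 3SAT. The same implication holds for randomized algorithms.*

Our algorithms allow arbitrary costs and a separate non-negative integer bound B_v for each vertex. The bounds are *feasible* if some minimum cost arborescence satisfies them.

**Theorem 2.** *In polynomial time one can either show that the bounds are infeasible, or find a minimum cost arborescence T with deg_T(v) ≤ (8B_v + 6) log n for all v.*

**Theorem 3.** *There is a randomized algorithm with running time n^{O(log² n)} that either shows that the bounds are infeasible, or with probability at least 1/2 finds a minimum cost arborescence T with*

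deg_T(v) = O(√(log n) (log log n)³) · (B_v + log² n) *for all v.*

Trying every uniform bound gives the ratios in the abstract. Suppose that NP has no randomized quasi-polynomial time algorithms. Then, on instances with Δ\* ≥ log² n, the best ratio for such algorithms lies between (log n)^{1/3−o(1)} and (log n)^{1/2+o(1)}. We do not determine the exponent.

The proofs rest on the following ideas.

- Minimum cost arborescences have a laminar structure, as MSTs do. However, the arc that enters a set constrains what happens inside it. We show that a whole chain of nested sets can still be rounded with a constant loss (Section 2). Paying this loss once per heavy path gives Theorem 2 (Section 3).
- In the hard instances, a solution must repeatedly either answer a label cover instance or pay a toll. A good solution uses its tolls to announce its earlier answers, and announced answers carry no load (Section 4).
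- To avoid paying once per heavy path, we keep about √(log n) LP solutions, round their average, and delegate each set to one of them. The delegate must supply some further paths. We reroute those that start at overloaded vertices (Section 5).

## 2 Structure of Minimum Cost Arborescences

### 2.1 Laminar Structure and Skeletons

**Theorem 4** ([8]; see [4, Theorem 1]). *In polynomial time one can find A′ ⊆ A and a laminar family 𝓛 of subsets of V − r with the following property. An arborescence has minimum cost if and only if it uses only arcs of A′ and enters every member of 𝓛 exactly once.*

We delete the other arcs and forget the costs. We add a new root outside V, with a single arc a₀ to r, and we add V and all singletons to 𝓛. An arborescence is *tight* if it enters every member of 𝓛 exactly once.

We use the heavy path decomposition [18] of 𝓛 to define sets called *nodes*. The set V is a node of depth 1. Given a node X, form the chain

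X = S₁ ⊃ S₂ ⊃ … ⊃ S_m,

where S_{j+1} is a largest member of 𝓛 properly contained in S_j, and S_m is a singleton. For j < m, the other maximal members properly contained in S_j are the *blocks of level j*. The only block of level m is S_m. We call larger levels *deeper*.

The blocks partition X, and each has size at most |X|/2. Every block with at least two vertices is a node, a child of X. Hence each vertex lies in at most log n nodes.

Let H_X be the digraph whose vertices are the blocks of X and a source s of level 0, which stands for everything outside X. Its arcs are the arcs that enter a block. An arc is *upward* if its tail is on a deeper level than its head, that is, if it leaves some S_j. For v ∈ X, let out_X(v) be the set of arcs from v to other blocks of X. As X varies, these sets partition δ^out(v).

A *skeleton* of X is an s-arborescence of H_X that enters each S_j exactly once. A tight arborescence amounts to a choice of one skeleton per node, such that a node and its parent agree on the arc entering the node.

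A *fractional skeleton* is a vector x ≥ 0 on the arcs of H_X with x(δ^in(U)) ≥ 1 for every nonempty set U of blocks. Equality is required for single blocks and for each S_j. Fix such an x for the rest of this section.

### 2.2 Centers and Gates

For j < m, let D_j be the digraph obtained from G[S_j] by contracting S_{j+1} and each block of level j. A vertex of D_j is a *θ-center* if it can send a flow of value θ to any one other vertex of D_j, within the capacities x.

**Lemma 1.** *Every D_j has a 1/2-center.*

*Proof.* Write in(U) and out(U) for the capacities entering and leaving U in D_j. Let β(U) be the capacity entering U from outside S_j. Then in(U) + β(U) ≥ 1 for nonempty U, and β has total mass 1.

If there is no 1/2-center, every vertex lies in a proper subset R with out(R) < 1/2. Take a minimal cover R₁, …, R_k by such sets, so k ≥ 2. Let U_i be the nonempty set of vertices covered only by R_i. An arc entering U_i leaves some R_{i′} with i′ ≠ i. The U_i are disjoint, so

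k − 1 ≤ Σ in(U_i) ≤ Σ out(R_i) < k/2.

This contradicts k ≥ 2. □

A level j < m is a *gate* if S_{j+1} is not a 1/4-center of D_j. For a gate we choose a 1/2-center w_j by a fixed rule. It is necessarily a block of level j. Level m is also a gate, with w_m = S_m.

**Lemma 2.** *Within the capacities x, and without upward arcs, one can send*

1. *a flow of value 3/4 from s to w_j, for any gate j;*
2. *a flow of value 1/4 from w_j to w_{j′}, for any gates j < j′.*

*Proof.* Decompose a unit flow from s to w_j into simple paths. For i ≤ j we have x(δ^in(S_i)) = 1, so each path enters S_i once and never leaves it. This proves (1) for j = m. For j < m it shows that a path avoiding S_{j+1} has no upward arc.

Since j is a gate, D_j has a nonempty set U that omits S_{j+1} and has in(U) < 1/4. This set contains w_j, because w_j is a 1/2-center. Every path that visits S_{j+1} must then enter U within D_j. Such paths carry less than 1/4, which proves (1).

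For (2), send 1/2 from w_j to S_{j+1} along simple paths of D_j. Also take the flow of (1) for j′. Both flows cross δ^in(S_{j+1}), whose capacity is 1. The sum of their arcwise minima on this cut is therefore at least 1/2 + 3/4 − 1 = 1/4. Along this common part, join the paths of the first flow to the final segments of the second. □

### 2.3 Frames

A *frame* consists of two things:

- an acyclic set F of arcs of H_X, with one arc entering each block other than the w_j, such that every tail is at least as deep as its head;
- for each pair of consecutive gates j < j′, a *link*, which is a simple path from w_j to w_{j′} without upward arcs.

We use the case ε = 1/2 of the rounding theorem of [3].

**Theorem 5** ([3]). *Let y be a vector with entries in [0, 1] on the arcs of a rooted digraph, such that y(δ^in(U)) ≥ 1 for every nonempty set U avoiding the root. Suppose y(δ^out(v)) ≤ b_v for integers b_v. For any non-negative costs, one can find in polynomial time an arborescence with out-degrees at most 2b_v + 4 and cost at most twice that of y.*

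By the metarounding theorem of Carr and Vempala [6], one can then compute in polynomial time a distribution over such arborescences in which each arc a has probability at most 2y_a.

**Lemma 3.** *In polynomial time one can compute a distribution over frames in which each arc a appears with probability at most 16x_a, and in which always |F ∩ out_X(v)| ≤ 2⌈4x(out_X(v))⌉ + 4.*

*Proof.* Build a digraph on X, one hub for each block, and a root. Add arcs with y = 1 from each hub to the vertices of its block, and from the root to the hubs of the w_j. For each arc a of H_X whose tail is at least as deep as its head, add an arc from its original tail to the hub of its head, with y = min(1, 4x_a).

Consider a nonempty set that avoids the root and is entered by no arc with y = 1. It contains the hub of each of its vertices, and it contains no hub of a w_j. Let U consist of its hubs on the deepest level j at which it has any. Then j < m. The set U omits a 1/4-center of D_j, namely S_{j+1} or w_j. So the arcs entering U in D_j have total y-value at least 1, and their tails lie outside our set.

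Thus Theorem 5 applies, with b_v = ⌈4x(out_X(v))⌉ for v ∈ X and trivial bounds elsewhere. It gives F with arc probabilities at most 8x_a.

Draw each link from the flow of Lemma 2(2), which gives arc probabilities at most 4x_a. An arc can occur in at most two links. □

Let t be a gate. A *trunk* is a simple path from s to w_t without upward arcs. For a gate j < t, a *return path* is a simple path from S_{j+1} to w_j in D_j. It *starts at* the original tail of its first arc.

Given a frame, a trunk, and a return path for each gate j < t, form the walk consisting of the trunk followed by the links from w_t onwards. Give each block the first arc of the walk that enters it. If there is none, give it the arc of the return path that enters it. Failing that, give it its arc of F.

**Lemma 4.** *These arcs form a skeleton. The number of them in out_X(v) is at most |F ∩ out_X(v)| + 2, plus the number of return paths that start at v.*

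*Proof.* The walk ends in S_m and has no upward arc, so it enters each S_j exactly once. No other chosen arc enters an S_j. The blocks on the walk are reachable from s.

Suppose all blocks deeper than level j are reachable. Then so are the blocks on the return path of level j, if there is one. In particular w_j is reachable if j is a gate. From any remaining block of level j, following F backwards leads to a block already known to be reachable. By induction, all blocks are reachable.

A block on a level less than t lies on at most the trunk and the return path of its own level. Any other block lies on at most two paths among the trunk and the links. Together with the first arcs of return paths, this gives the count. □

## 3 A Weaker Algorithm

We first treat the nodes separately, after discarding entering arcs that cannot be extended. The discarding is in the spirit of the pruning step in [14].

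**Algorithm Prune-and-Round**

1. A singleton *accepts* every arc that enters it. Process the nodes from small to large. A node X accepts an entering arc a if it has a fractional skeleton x such that x_a = 1, x(out_X(v)) ≤ B_v for all v ∈ X, and every arc in the support is accepted by the block it enters.
2. If V does not accept a₀, declare the bounds infeasible.
3. Process the nodes from large to small. At X, take the x from Step 1 for the arc already chosen to enter X. Let t be the first gate. Take a trunk from Lemma 2(1) and a frame from the support of Lemma 3, and apply Lemma 4.

*Proof of Theorem 2.* Step 1 solves polynomially many linear programs, with separation by minimum cuts. Suppose a tight arborescence satisfies the bounds. By induction, each node accepts the arc by which this arborescence enters it. So Step 2 is correct.

Step 3 uses only arcs in the support of x. Hence the skeleton starts with the prescribed arc, and every block accepts the arc chosen for it. There are no return paths, because t is the first gate. Each of the at most log n nodes containing v therefore contributes at most 8B_v + 6 to its degree. □

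## 4 Hardness with Two Costs

A *label cover* instance is a graph on a set of variables, together with an alphabet Σ and, for each edge, a set of compatible pairs of labels. We use the following consequence of the PCP theorem [1] and parallel repetition [16].

**Theorem 6.** *Given a 3SAT formula of size N and an integer k ≥ 2, one can construct in time N^{O(log k)} a label cover instance with |Σ| = k^{O(1)} and the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a 1/(4k²) fraction of the edges.*

A *claim* is a pair (y, L), where y is a variable, L ⊆ Σ and |L| ≤ 2k. Two claims (y, L) and (y′, L′) form a *conflict* if yy′ is an edge and L × L′ contains no compatible pair.

If the formula is unsatisfiable, one cannot choose a claim for every variable without creating a conflict. Otherwise, random labels from the chosen lists would satisfy each edge with probability at least 1/(4k²).

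### 4.1 A Scheduling Problem on a Tree

We build a rooted tree of *positions*. Each inner position has a *test child* for every variable. It also has a *guard child* for every triple (e, i, σ), where e is a conflict, 1 ≤ i ≤ k and σ ∈ Σ. We call (i, σ) the *tag* of this child.

A path from the root stops in a *test leaf* as soon as it has made k steps to test children. It stops in a *guard leaf* as soon as it has made k consecutive steps to guard children. The depth is at most k².

Machines sit at the leaves, and each *task* has a set of machines. For an inner position ν and a conflict e = {π, π′}, the *options* of (ν, e) are:

- two tasks (ν, e, π) and (ν, e, π′);
- for each guard child (e, i, σ) of ν, one task called its *toll*.

A guard leaf has one machine. It belongs to the tolls of the last k positions on the path to that leaf, including the leaf itself.

For a test leaf, let the test steps leave the positions ν₁, …, ν_k, with variables y₁, …, y_k. Put

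L_i = {σ : the tag (i, σ) occurs on the path to the leaf}.

Call i *short* if |L_i| ≤ 2k. The path has fewer than k² tags, so more than k/2 indices are short. For every way of choosing, for each short i, a conflict e_i that contains (y_i, L_i), the leaf has one machine. This machine belongs to the tasks (ν_i, e_i, (y_i, L_i)) for the short i.

A *schedule* picks at least one option of every (ν, e). The *load* of a machine is the number of picked tasks to which it belongs.

**Lemma 5.** *If the formula is satisfiable, some schedule has all loads at most 1. Otherwise, every schedule has a load greater than k/2.*

*Proof.* Let the labeling λ satisfy every edge. We define a schedule from the root down. A position is *busy* if it is a guard child and either its toll is picked or its parent is busy.

- A busy position picks, for each conflict, the task of a claim (y, L) with λ(y) ∉ L. At least one of the two claims has this property.
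- Any other position considers the last test step above it that left a busy position. If this is the i-th test step, it picks for each conflict the toll with tag (i, λ(y_i)). If there is no such step, it picks any one toll for each conflict.

Once a toll is picked, the rest of that run of guard steps is busy, and busy positions pick no tolls. So a machine at a guard leaf has load at most 1.

For a machine at a test leaf, its task at ν_i can be picked only if ν_i is busy and λ(y_i) ∉ L_i. Suppose that ν_i is busy and that ν_{i′} is the next busy position among ν₁, …, ν_k. Some toll was picked in the run of guard steps leading to ν_{i′}, and its tag is (i, λ(y_i)). Hence λ(y_i) ∈ L_i. Only the last busy ν_i can contribute, so the load is again at most 1.

Now let the formula be unsatisfiable, and fix a schedule. We walk down from the root. If the current position ν picks a toll, we move to that guard child.

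Otherwise, call a claim π *clean* if no task (ν, e, π) is picked. No two clean claims conflict. Hence some variable has no clean claim, and we move to its test child.

If the walk ends in a guard leaf, the machine there has load k. If it ends in a test leaf, then for every short i some task (ν_i, e_i, (y_i, L_i)) is picked. The machine for these e_i has load greater than k/2. □

### 4.2 From Schedules to Arborescences

We build a laminar family of vertex sets called *modules*. Each module has one or two *ports*, and all arcs from outside end at ports. We describe three operations and their behavior in an arborescence that enters each module once.

**Join.** Given disjoint modules, add a vertex with an arc to each of their ports. It is the only port of the new module. Each old module can be entered at any of its ports.

**Shell.** Take a module with ports u₀ and u₁, possibly equal, and a machine v inside it. Add new ports p₀ and p₁ and the arcs

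p₀u₀, p₁u₁, u₁p₁, vp₀.

If the shell is entered at p_i, the other port can be reached only from the old module. So the old module is entered at u_i, and the arc vp₀ is used exactly when i = 1.

Fix an integer K. To *wrap* a module with a task, add K nested shells for each machine of the task. We call the outermost p₀ the *free* port and the outermost p₁ the *paying* port. Entry at the free port leads to u₀ and uses no arc from a machine in these shells. Entry at the paying port leads to u₁ and adds K to the degree of every machine of the task. For an empty task, the free and paying ports are u₀ and u₁.

**Star.** Given disjoint wrapped modules, add ports u₀ and u₁. Add arcs from u₀ to every paying port, arcs in both directions between u₁ and every free port, and the arc u₁u₀.

After entry at u₁, all old modules can be entered at their free ports. After entry at u₀, at least one is entered at its paying port. Any single one suffices, since its free port leads to u₁ and from there to the others.

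The module of a leaf consists of one port with an arc to each machine of the leaf. For an inner position ν, start with the join C of the modules of its test children. Then do the following for each conflict e = {π, π′} in turn.

1. Wrap C with the task (ν, e, π′). Wrap the module of each guard child (e, i, σ) with its toll.
2. Form the star of these modules, and wrap it with the task (ν, e, π).
3. Apply a join to this single module, and call the result C.

The final C is the module of ν. In every wrapping, the machines of the task lie inside the module being wrapped.

The module built for e is entered in one of two ways. The paying port of (ν, e, π) leads to u₁ of the star, where nothing more need be paid. The free port leads to u₀, where some other option of (ν, e) must be paid. Thus every arborescence that enters each module once pays for a schedule. Conversely, every schedule with one option per pair is realized by such an arborescence, in which each machine has degree K times its load.

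Finally, add a root r with an arc to the module of the root position and arcs to K new sinks.

*Proof of Theorem 1.* Each arc enters at most one module. Give it cost 2 if it enters one, and cost 1 otherwise. As in [4, Claim 2], the minimum cost arborescences are exactly those that enter each module once.

There is a number n₀, independent of K and polynomial in the size of the scheduling instance, with two properties. The digraph has at most Kn₀ vertices, and all vertices other than r and the machines have out-degree at most n₀ in it. Take K = n₀. The root forces Δ\* ≥ K + 1 ≥ √n.

By Lemma 5, Δ\* = K + 1 if the formula is satisfiable, and Δ\* > kK/2 otherwise. A (k/4)-approximation distinguishes the two cases.

The number of conflicts, and the number of children of a position, are at most M = N^{O(log k)} k^{O(k)}. The tree has depth at most k², and a leaf has at most M^k machines. Hence the size and the construction time are

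2^{O(k² log k · (k + log N))}.

For constant k this is polynomial, which proves (1). For k = ⌈log N⌉ it is quasi-polynomial and log n = O(k³ log k). Then k = Ω((log n/log log n)^{1/3}), which proves (2). □

## 5 Delegating Nodes to LP Solutions

We now prove Theorem 3. We may assume that n exceeds any given constant. Put

h = ⌈log n⌉, W = ⌈√h⌉, Λ = ⌈log h⌉ + 2, α = C₀WΛ², η = e^{−α/100},

where C₀ is a sufficiently large constant. Cap each B_v at n and round it up to a positive multiple of h². Give the vertex v a total of B_v/h² *slots*.

We use the Chernoff bound in the following form. Let 0 < ε ≤ 1. A sum of independent variables in [0, b], with mean at most μ, exceeds (1+ε)μ + τb with probability at most e^{−ετ/2}.

### 5.1 LP Relaxation and Conditioning

A point of our polytope P has an arc vector x. This vector is a fractional skeleton on every node and satisfies x(δ^out(v)) ≤ B_v. For each node X and each block w of level j, the point also has:

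- a number g_w ∈ [0, 1], with g_w = 0 if j = m;
- a flow f^w ≤ x of value 1 − g_w from s to w in H_X, without upward arcs;
- if j < m, a flow q^w ≤ x of value g_w from S_{j+1} to w in D_j.

We require f^w + q^{w′} ≤ x whenever w is deeper than w′.

A tight arborescence T that satisfies the bounds gives a point z(T) ∈ P. If its path to w avoids S_{j+1}, that path is f^w and g_w = 0. Otherwise g_w = 1, and q^w is the part of the path after S_{j+1}.

We use two kinds of *question*.

1. Given a node Y, which arc a entering Y has x_a = 1?
2. Given a list of blocks of a node, ending with S_m, which is the first with g_w = 0, all earlier ones having g_w = 1?

Each answer defines a face of P, and each z(T) lies in one of these faces. To *split* a point is to write it as a convex combination of *parts*, one from each of some of these faces. To *condition* it on an answer is to replace it by the corresponding part. For the first kind of question, the weight of the answer a is x_a. Conditioning preserves every x_a and g_w that equals 0 or 1.

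A *state* is a tuple of W + 2 points of P. In a state we allow every question of the first kind. We allow a question of the second kind if its list consists of the blocks w_j, in order, at the gates of the average of W of the first W + 1 points. A *move* asks an allowed question, splits every point, and then conditions at most 17 of the points.

The next lemma combines disjunctive programming [2] with the round-or-cut method [5].

**Lemma 6.** *In time n^{O(h²)} one can either show that the bounds are infeasible, or compute z₀ ∈ P and splits for all sequences of at most 2h moves from the state (z₀, …, z₀). A split may depend on the earlier moves and on the current question.*

*Proof.* Call an inequality *valid* if every z(T) satisfies it. By induction on d, we give a procedure that takes a state and does one of two things. It finds splits for all sequences of d moves, or it returns a valid inequality of encoding length n^{O(d)} that is violated by a point of the state. For d = 0 there is nothing to do.

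Treat the polynomially many allowed questions separately. A split of z is a solution of the linear system

z = Σ y_i, Σ λ_i = 1, λ_i ≥ 0, y_i ∈ λ_i P_i,

where the P_i are the faces for the answers. Run the ellipsoid method [11] on these systems for all points of the state together.

At a candidate solution, call the procedure for d − 1 on each of the polynomially many next states. If every call succeeds, keep the candidate. If a returned inequality is violated by an unchanged point, return it. If it is violated by a part, homogenize it and use it as a cut.

Suppose the method ends without success. Then the system with the collected cuts is infeasible. Each cut concerns only one point. So some point lies outside the convex hull of the faces P_i as reduced by its cuts. This hull contains every z(T), and we return one of its defining inequalities that the point violates.

By the standard bounds on vertex and facet complexity [11], this inequality is longer than the cuts by a factor n^{O(1)}. The queries of the ellipsoid method are likewise longer than its data by a factor n^{O(1)}.

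One more run of the method, over P, finds z₀ or shows that no z(T) exists. All encoding lengths and iteration counts are n^{O(h)}, and the recursion has depth O(h). □

### 5.2 The Algorithm

The first W + 1 points of the state are held by *regular delegates*. We also create *reserve delegates*, each starting from z₀. At every node one delegate is *in charge*. Its point has x_a = 1 on the arc a chosen to enter the node. Changes made for a node apply only to that node and the nodes inside it.

A reserve in charge uses the last point of the state. When it loses charge, we store its point and return to the state in which it was created. That state has the same regular points, and it has z₀ in the last place. Thus the splits used for regular delegates do not depend on what the reserves did.

We put a regular delegate in charge of V and call Solve(V).

**Procedure Solve(X)**, with the delegate o in charge.

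1. Let x̄ be the average arc vector of the W regular delegates other than o. If o is a reserve, omit the last regular delegate. Compute the gates of x̄. Condition o on the first gate t with g_{w_t} = 0, drawing t by the weights of the split. The points now held by all delegates are the *points at X*.
2. Draw a frame for x̄ by Lemma 3. From the point of o, draw a trunk from a path decomposition of f^{w_t}. Each gate j < t is a *job* of o at X. Draw its *default* return path from q^{w_j} in the same way. All these draws are independent.
3. For j = m − 1 down to 1, do the following. If j is a job, *settle* it as described below, by keeping its default path or by *moving* it. The rule of Lemma 4 now fixes the arcs entering the blocks of level j. For each node Y of level j, apply (a) or (b), and then call Solve(Y).

   (a) If the job of this level was moved, or if Y is *small*, meaning |Y| ≤ 2^{−W}|X|, create a reserve. Condition it on the arc entering Y and put it in charge. Abort if this makes more than 2W reserves at nodes containing Y.

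   (b) Otherwise, condition o on an arc entering Y, distributed according to its arc vector. Couple this draw so that it is the arc by which the trunk enters Y or, failing that, the arc by which the default path does. If one of these arcs exists, o stays in charge. If not, o *hands over*.

The conditioning in (a) is possible because every arc we use lies in the support of z₀. The coupling in (b) exists because f^{w_t} + q^{w_j} ≤ x for j < t. We define this coupled draw whether or not (b) is applied. Given the points at X, it then has exactly the stated distribution.

**Handing over.** Here the arc a₁ entering Y comes from the frame. It is determined by the frame and the sign of j − t. Given t, its distribution π satisfies π ≤ 16x̄.

Draw a₂, …, a₁₆ independently from the distribution (16x̄ − π)/15 on the arcs entering Y. For i = 1, …, 16, pick a delegate p_i among the W averaged ones, with probability proportional to its value on a_i. Condition p_i on a_i, unless p_i was picked for an earlier index. Put p₁ in charge.

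The fifteen extra draws cancel the bias of the frame. If x^p is the arc vector of p, then

Σ_i Pr[p_i = p and a_i = a] = 16 x^p_a / W. (1)

**Hot vertices.** Let ℓ_X(v) = x(out_X(v))/B_v, evaluated in the point at X of the delegate in charge. A vertex v is *hot at X* if the sum of ℓ_Y(v), over the nodes Y with v ∈ Y ⊊ X, exceeds α. The *anchor* of v is the smallest node at which it is hot.

A job at X keeps its default path if that path starts at a vertex that is not hot at X. This can be decided, since all deeper blocks have been solved. Otherwise the job is moved to an entry of its menu.

**Menus.** Consider the job of level j at X. Let low(d) be the largest power of 2 dividing d. As in a Fenwick tree [7], let d₀ be the depth of X and put d_{i+1} = d_i + low(d_i). Set Y₀ = X.

Entry i of the menu is *drawn at* Y_i. It consists of a return path and a uniformly random slot of the vertex at which the path starts. The path is drawn from q^{w_j} in the point that the job's delegate holds at Y_i. This flow still has value 1. For i = 0 we use the default path.

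If the starting vertex lies in a node of depth d_{i+1} inside Y_i, that node is Y_{i+1}. Otherwise the menu ends. The values low(d_i) strictly increase, so a menu has at most Λ entries. A node Z ⊆ X *supports* entry i if Y_i is the last of Y₀, Y₁, … that contains Z.

**Moving a job.** The job carries a list of distinct nodes. Initially the list holds only the anchor of the vertex at which the default path starts. For ranks ρ = 0, 1, …, the list has 2^ρ nodes, and the job tries an entry with the most supporters in its list.

- Suppose the slot of this entry has accepted fewer than 4Λ²h² jobs of the same delegate at rank ρ. Then it accepts the job, and the job uses this entry's path.
- Otherwise, the job extends its list to 2^{ρ+1} nodes, using the lists of those accepted jobs, and goes on to the next rank.

We abort if the extension is impossible or if a job reaches rank R = 2Λ.

A job settled earlier with a slot in X belongs to X or to a node inside X. Indeed, a job of a larger node can have such a slot only if it is settled after Solve(X) has finished. Hence the list of a job at X contains only nodes Z ⊆ X.

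### 5.3 Bounding the Degrees

**Lemma 7.** *With probability 1 − o(1), the following hold.*

1. *For all X and v, at most 2ℓ_X(v)B_v + 8h default paths at X start at v.*
2. *For each node Y, delegate p and slot u, at most 2h² jobs of p have an entry drawn at Y with slot u.*
3. *Every required extension of a list is possible.*

*Proof.* The flows q^w of different jobs use disjoint sets of arcs. Given the points at Y, draw an entry at Y for every job of p at a node containing Y, whether or not it will be used. These draws are independent, and the expected number with slot u is at most h². The count in (1) likewise has mean at most ℓ_X(v)B_v. The Chernoff bound and a union bound give (1) and (2).

Assume (2). Fix a delegate p, a slot u of a vertex v, and a node Z. Let d\* be the depth of the smallest node containing both Z and v. Suppose that Z supports entry i of a job of p, and that this entry has slot u.

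We have d\* ≥ d₀. Also d\* < d_{i+1}, since otherwise Y_{i+1} would exist and contain Z. Moreover, d_i − d₀ is a sum of distinct powers of 2 smaller than low(d_i). Therefore

|d_i − d\*| < low(d_i).

For each value of low(d_i), at most one d_i satisfies this. So Y_i is one of at most Λ nodes, and there are at most 2Λh² such jobs.

A slot that rejects at rank ρ has accepted 4Λ²h² jobs of p at that rank. Each has at least 2^ρ/Λ supporters of its accepted entry in its list. Their lists thus contain at least 2^{ρ+1} distinct nodes. □

**Lemma 8.** *If the algorithm does not abort and Lemma 7(1) holds, it returns a tight arborescence T with deg_T(v) = O(WΛ³B_v) for all v.*

*Proof.* Tightness follows from Lemma 4. Apart from the first arcs of return paths, a node X contributes at most 8x̄(out_X(v)) + 8 to the degree of v.

Along the chain of nodes containing v, at most 17 regular delegates change from one node to the next. During a stretch in which a delegate does not change, it contributes at most B_v/W to the sum of the x̄(out_X(v)). This sum is therefore at most (W + 1 + 17h)B_v/W = O(WB_v).

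The nodes at which v is not hot satisfy Σ ℓ_X(v) ≤ α + 1. So at most 2(α + 1)B_v + 8h² kept default paths start at v.

At most 3W + 1 delegates have jobs at nodes containing v. For each of these delegates and each of the R ranks, the slots of v accept at most 4Λ²B_v jobs in total. Adding the three contributions and using B_v ≥ h² gives the bound. □

It remains to bound the probabilities of too many reserves and of rank R.

### 5.4 Hot Vertices Are Rare

**Lemma 9.** *Let v lie in a node Y, and fix everything that happens before the call Solve(Y). The probability that the call finishes with Σ_{X: v ∈ X ⊆ Y} ℓ_X(v) > α is at most η.*

*Proof.* Let Y = X₁ ⊃ X₂ ⊃ … be the nodes in the sum. For a point z with arc vector x, put ℓ_i(z) = x(out_{X_i}(v))/B_v, and put ℓ_i(z) = 0 beyond the last node. Let k⁺ be the least multiple of W greater than k. Define

ψ_k(z) = Σ_{k < i ≤ k⁺} ℓ_i(z) and φ_k(z) = (1/W) Σ_{k′ ≥ k} ψ_{k′}(z).

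Both functions are linear and take values in [0, 1]. Using the points z^p at X_k, define

Φ_k = exp( (1/66) Σ_{i ≤ k} ℓ_{X_i}(v) ) · Π_p ( 1 + (64/66) φ_k(z^p) · [p is regular] + (2/66) ψ_k(z^p) · [p is in charge] ).

Each factor of the product lies in [1, 2], so Φ₁ = 2^{O(W)}.

Fix the history up to the points at X_k. First suppose that rule (b) is applied to X_{k+1}, whatever the outcome of the test in (a). Let ψ̄ be the mean of ψ_k over the W averaged delegates. We pass from Φ_k to Φ_{k+1} in five stages.

1. Replace φ_k by φ_{k+1} = φ_k − ψ_k/W. This multiplies the product by at most exp(−32ψ̄/66).

2. Condition the delegate in charge. The expectation of its factor does not change. If it loses charge, its factor can only fall.

3. Suppose there is a hand-over. Its 16 draws are independent of each other and of stage 2. Let r_i be the ratio by which the factor of p_i would change if p_i were conditioned on a_i and put in charge.

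   By (1), the mean of the numbers E[r_i] is at most 1 + 2ψ̄/66. Independence and the AM–GM inequality give E[Π r_i] ≤ exp(32ψ̄/66).

   If the p_i are distinct, Π r_i bounds the actual change. By (1), they fail to be distinct with probability O(1/W), and the change is always at most 2¹⁶. So stage 1 cancels this stage up to a factor 1 + O(1/W).

4. Perform Step 1 at X_{k+1}. This preserves the expectation.

5. Replace ψ_k by ψ_{k+1}, and add ℓ = ℓ_{X_{k+1}}(v) to the sum in the exponent. If W does not divide k + 1, the factor of the delegate in charge falls by 2ℓ/66. It is thus multiplied by at most 1 − ℓ/66, which cancels e^{ℓ/66}. If W divides k + 1, this stage multiplies Φ by at most 3.

If rule (a) is applied instead, then Φ_{k+1} ≤ 3Φ_k always. Let N_k be the number of reserves created at X₂, …, X_k. Put Ψ_k = Φ_k W^{−N_k}, and set Ψ_k = 0 after an abort. Adding the bounds for the two rules gives

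E[Ψ_{k+1} | history] ≤ (1 + O(1/W)) Ψ_k,

with an extra factor 3 when W divides k + 1.

There are at most h ≤ W² steps, so the final Ψ has expectation 2^{O(W)}. Also N_k ≤ 2W. By Markov's inequality, the probability in the lemma is at most exp(−α/66 + O(W log W)) ≤ η. □

**Corollary 1.** *The algorithm aborts in Step 3(a) with probability o(1).*

*Proof.* Fix a chain of nested nodes descending from V. At most h/W ≤ W of them are small. At each node of the chain, consider the job, if any, on the level of the next node. Its default path is drawn before the block containing its starting vertex is solved. By Lemma 9, the job is moved with conditional probability at most η.

So the chain sees W such moves with probability at most (hη)^W. There are at most n maximal chains. □

### 5.5 Lists Stay Short

The last step is a witness argument of the kind used for balanced allocations [19].

**Lemma 10.** *The probability that some job reaches rank R is o(1).*

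*Proof.* Give each node an independent random seed. Separate parts of the seed of Y drive the conditioning and hand-over into Y, Steps 1 and 2 at Y, and each possible menu entry drawn at Y.

Fix a delegate p. If p is a reserve, fix the node for which it is created and everything before that node is solved, and consider only that node and the nodes inside it. We show that a job of p reaches rank R with probability n^{−ω(1)}. A union bound then proves the lemma.

*Replays.* The point of p at a node depends on other subtrees, because they decide which jobs move. We first remove this dependence.

The *record* of a chain of nodes lists the depths at which reserves are created, the depths at which reserves hand over, and the sign of j − t at each such hand-over. There are 2^{O(WΛ)} records with at most 2W reserves. For each record we define a *replay*. It runs from the top down with the given seeds, and it settles no jobs.

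- If p is regular, the replay follows the regular delegates. On every chain, it freezes their points at each recorded creation. It resumes at each recorded hand-over, using the recorded sign. While a regular delegate is in charge and no creation is recorded, it applies rule (b).
- If p is a reserve, the replay follows p by rule (b) until p hands over or the next recorded creation occurs. The point of p is frozen from then on.

A replay abandons a node, with all nodes inside it, if the node is small and no creation is recorded at its depth. It does the same if a recorded hand-over needs a frame arc that does not exist.

In a replay, the point and the jobs of p at Y depend only on the seeds of nodes containing Y. For the true record of the chain to Y, they are the true ones. For a child Y of X, equation (1) gives, coordinatewise,

E[point of p at Y | points at X] ≤ (1 + 16/W) · (point of p at X). (2)

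Here an abandoned node counts as zero. If Y is small and not abandoned, the two points are equal.

Let Γ be the bipartite graph that joins a pair (X, j) to a slot u if, in some replay, (X, j) is a job of p with a menu entry at u. It contains all true menus of p. Whether an edge is drawn at Y depends only on the seeds of nodes containing Y.

*The degrees in Γ.* We claim that Γ has maximum degree at most κ = 2^{O(WΛ)}, except with probability e^{−h³}. The implied constant does not depend on C₀. For the pairs (X, j) the claim is immediate.

For the slots, fix a record, a slot u of a vertex v, a node X containing v, and an entry number i. Consider the jobs of p at X for which v ∈ S_{j+1}. For such a job e and a node Y ⊆ X, let μ_Y(e) be h²/B_v times the flow that q^{w_j} sends out of v, in the point of p at Y. This bounds the probability that an entry drawn at Y has slot u. For each Y we have Σ_e μ_Y(e) ≤ h².

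View each menu as moving down one depth at a time, towards the starting vertex of its latest entry, for as long as this is possible. Let M_d be the sum of μ_Y(e) over the jobs e whose menus reach a node Y of depth d.

Let b = (2^W + 1)h². The children of any one node contribute at most b to M_{d+1}. Indeed, fewer than 2^W of them are not small, and the small ones inherit the point of their parent. In particular M_{d₀} and M_{d₀+1} are at most b.

For d > d₀, reveal the points and the entries of our menus down to depth d. The contributions to M_{d+1} from different nodes of depth d are then independent. By (2), their total mean is at most (1 + 16/W)M_d. The Chernoff bound gives

M_{d+1} ≤ (1 + 1/W)(1 + 16/W) M_d + h⁴b,

except with probability e^{−h⁴/(2W)}. Hence every M_d is 2^{O(W)}.

Given the points at depth d_i and the nodes reached there, the entries drawn at that depth are independent. One more Chernoff bound shows that 2^{O(W)} of them have slot u. Summing over records, X and i, and taking a union bound over all choices, proves the claim.

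*Witnesses.* Suppose a job e of p reaches rank R. Let J be the smallest set of jobs that contains e and has the following property. Whenever a job in J is rejected by a slot at some rank, J contains the jobs of p that this slot accepted at that rank.

A job accepted at rank ρ was rejected only at smaller ranks. So every job in J is joined to e by a path of at most 2R edges of Γ, all coming from entries that jobs in J tried.

Let 𝒜 be the set of anchors of the starting vertices of the default paths in J. Every list of a job in J is a subset of 𝒜, so |𝒜| ≥ 2^R ≥ h². A node is contained in at most h nodes. Hence 𝒜 has at least h members that are minimal under inclusion. Choose h of them, Z₁, …, Z_h, and let v₁, …, v_h be corresponding starting vertices.

Every tried entry and every default entry of a job in J is drawn at a node that contains a member of 𝒜. Such a node is not properly contained in any Z_k. We have found a job e, pairwise disjoint nodes Z_k and vertices v_k ∈ Z_k with two properties.

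- (i) Each v_k has a slot within distance 2R + 1 of e in Γ, using only edges drawn at nodes not properly contained in any of Z₁, …, Z_h.
- (ii) Each v_k is hot at Z_k.

Fix such a tuple in advance. Property (i) does not depend on the seeds of nodes properly contained in the Z_k. Fix all other seeds. The blocks of the Z_k that contain the v_k are disjoint, and they are solved one after another with their own seeds. By Lemma 9, property (ii) then has probability at most η^h.

So the probability that a witness exists is at most η^h times the expected number of tuples satisfying (i). There are n^{O(h)} tuples in all. By the degree bound, this probability is at most

η^h · ( n² (h(κ + 1)^{2R+1})^h + e^{−h³} n^{O(h)} ).

We have h(κ + 1)^{2R+1} = 2^{O(WΛ²)} and η = exp(−C₀WΛ²/100). For large C₀, the expression is at most e^{−hW} = n^{−ω(1)}. □

*Proof of Theorem 3.* Apply Lemma 6. If the rounded bounds are infeasible, so are the original ones. Otherwise run Solve(V). By Lemma 7, Corollary 1 and Lemma 10, with probability 1 − o(1) it does not abort and Lemma 7(1) holds. Lemma 8 and Theorem 4 then give a minimum cost arborescence. Rounding raised each bound by at most h², so in terms of the original bounds the degrees are O(WΛ³(B_v + h²)). □

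Observe that the exponent 1/3 in Theorem 1 arises because a path in the tree of Section 4 makes about k² steps, each with k^{O(k)} choices of conflict. We do not know whether fewer choices suffice, or whether the exponent 1/2 in Theorem 3 can be lowered.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
2. E. Balas. Disjunctive programming. *Annals of Discrete Mathematics* 5, 1979.
3. N. Bansal, R. Khandekar and V. Nagarajan. Additive guarantees for degree-bounded directed network design. *SIAM J. Comput.* 39, 2009.
4. A. Bernáth and G. Pap. Blocking optimal arborescences. arXiv:1506.05677.
5. R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.
6. R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20, 2002.
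7. P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience* 24, 1994.
8. D. R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. *Math. Programming* 6, 1974.
9. M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *J. Algorithms* 17, 1994.
10. M. Goemans. Minimum bounded degree spanning trees. In *FOCS*, 2006.
11. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 6. Springer, 1988.
12. X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz and J. Xian. On approximating degree-bounded network design problems. arXiv:1907.11404.
13. L. C. Lau, J. Naor, M. Salavatipour and M. Singh. Survivable network design with degree or order constraints. *SIAM J. Comput.* 39, 2009.
14. J. K. Lenstra, D. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46, 1990.
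15. R. Ravi and M. Singh. Delegate and conquer: An LP-based approximation algorithm for minimum degree MSTs. In *ICALP*, LNCS 4051, 169–180, 2006.
16. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
17. M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. In *STOC*, 2007.
18. D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.
19. B. Vöcking. How asymmetry helps load balancing. *J. ACM* 50, 2003.
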